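# Optimal Active Set Sizes for Smoothing Functions of Unconstrained Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivatives of an active set smoothing function involve only some of the $q$ component functions of a minimax problem. We determine how few they can be. We consider all random convex smoothings of the maximum on $R^q$ that are chosen independently of the problem, have a $1/t$-Lipschitz gradient in the Euclidean norm, and have error in $[0,Lt]$. For continuously differentiable convex problems with bounded level sets, $n\le q/2$ variables, and $L\ge L_0>1/2$, the best worst-case expected size of the active set at the solution of the smoothing problem is $n+1+(1+o(1))\ln q/(L-1/2)$ as $q\to\infty$. For affine problems with bounded level sets, fixed $n$, $L\to\infty$, and $\ln L=o(\ln q)$, the corresponding value for the largest active set over all points is $(1+o(1))\lceil n/2\rceil\ln q/\ln L$. Both values are attained by the smoothing function of Zhou and Yang after independent truncated exponential constants are added to the components. Without randomization, both values are $q$.

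## 1. Introduction

The subject of this paper is the minimax problem

$$\min_{x\in R^n}\Big\{F(x)=\max_{j\in Q}f_j(x)\Big\},\qquad Q=\{1,\dots,q\},\tag{1}$$

with $q$ much larger than $n$. Smoothing methods replace $F$ by a differentiable function, such as the aggregate function $t\ln\sum_j\exp(f_j(x)/t)$ of [2]. Its gradient requires the gradients of all components, and active set strategies that avoid this were developed in [3–6].

In [1], Zhou and Yang introduced the function

$$F_t^c(x,\alpha)=c\alpha+\frac t2\sum_{j\in Q}\Big(1+\frac{f_j(x)-c\alpha}{t}\Big)_+^2,\qquad t,c>0,\tag{2}$$

whose active set is $\{j\mid f_j(x)-c\alpha+t>0\}$. In most of their tests, this set is smaller than those of the earlier strategies. Even so, for $q=10^7$ it contains on average between 15% and 81% of the components [1, Table 7]. This raises the question studied here: *for a given accuracy and conditioning, how small can the active set of a smoothing function be?*

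In [7, 8], trade-offs between the error and the Lipschitz constant of approximations to the maximum were established. The construction in [7] also confines the positive weights to components close to the maximum. Like the threshold rules above, this restricts the values of the active components but not their number. In [9, 10], evaluations are saved by sampling components. Our concern is instead the exact derivatives of one fixed function, as used by Newton methods with line search.

Let the smoothing be convex, with a $1/t$-Lipschitz gradient and error in $[0,Lt]$. It may be random, but it is chosen independently of the problem. Under Assumptions 1 and 2 below, we obtain two sharp answers as $q\to\infty$.

- For convex components, $n\le q/2$, and $L\ge L_0>1/2$, the optimal worst-case expected size of the active set at the solution of the smoothing problem is (Theorem 3)
$$n+1+(1+o(1))\frac{\ln q}{L-1/2}.$$
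- For affine components, fixed $n$, $L\to\infty$, and $\ln L=o(\ln q)$, the optimal worst-case expected size of the largest active set over $R^n$ is (Theorem 4)
$$(1+o(1))\Big\lceil\frac n2\Big\rceil\frac{\ln q}{\ln L}.$$

Both optima are attained by (2), minimized in $\alpha$, after a random constant is added to each component. For nonconvex components, we obtain a bound that is logarithmic in $q$ on each ball where the components have a given Lipschitz constant (Theorem 2).

Several tools come from other areas. Exponential shifts and their lack of memory were used to control near ties in graph decompositions [11, 12] and in the simplex method [13]; Theorem 2 adapts this argument. Noise followed by projection onto the simplex appears in [14]. Perturbed maxima were analyzed through the traces of their Hessians in [15]. The divergence of a projection was used to measure the dimension of an active face in [16]. The polynomials in the proof of Theorem 4 are those that make cyclic polytopes neighborly [17].

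We write $f=(f_1,\dots,f_q)$ and $m(z)=\max_jz_j$. The unit simplex is $\Delta$, the norm is Euclidean, and $\sharp$ denotes cardinality. We need the following assumptions, definitions, and known results.

**Assumption 1.** The components $f_j$ are continuously differentiable.

**Assumption 2.** All level sets $\{x\mid F(x)\le \text{const}\}$ are bounded.

**Definition 1.** For $t>0$ and $L\ge1/2$, let $\mathcal S(t,L)$ be the set of differentiable convex functions $S:R^q\to R$ with

$$\|\nabla S(z)-\nabla S(z')\|\le\|z-z'\|/t,\qquad m(z)\le S(z)\le m(z)+Lt.\tag{3}$$

The *active set* of $S$ at $z$ is $A_S(z)=\{j\mid\partial_jS(z)\ne0\}$. A *random smoothing* is a Borel random element of $\mathcal S(t,L)$, for the topology of locally uniform convergence.

Thus $A_S(f(x))$ lists the gradients that enter the chain rule for $S(f(x))$.

**Definition 2.** Let $x_S$ minimize $S(f(x))$, and put

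$$K_{\rm sol}(n,q,L)=\inf_S\ \sup_{f\text{ convex}}\ \mathbb E\,\sharp A_S(f(x_S)),$$

$$K_{\rm all}(n,q,L)=\inf_S\ \sup_{f\text{ affine}}\ \mathbb E\max_{x\in R^n}\sharp A_S(f(x)).$$

The infima run over random smoothings and the suprema over problems satisfying Assumptions 1 and 2.

By scaling, neither number depends on $t$. Lemma 7 shows that the choice of $x_S$ is immaterial. The counts are lower semicontinuous in $S$, hence measurable.

**Lemma 1** (see [18]). *A proper closed convex function $\omega$ is $t$-strongly convex if and only if its conjugate is finite with a $1/t$-Lipschitz gradient. This gradient at $z$ is the unique maximizer of $\langle\lambda,z\rangle-\omega(\lambda)$. Almost everywhere, its derivative exists and is symmetric with eigenvalues in $[0,1/t]$.*

**Lemma 2** (area formula, see [19]). *If $T:R^d\to R^d$ is Lipschitz, $E$ is measurable, and $g\ge0$ is Borel, then*

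$$\int_Eg(T(y))\,|\det T'(y)|\,dy=\int g(z)\,\sharp\big(E\cap T^{-1}(z)\big)\,dz.$$

**Lemma 3** (see [20]). *Take $q$ nonconstant affine functions on $R^d$, no $d+1$ of which have a common zero. Call a point a vertex if it is the unique common zero of $d$ of them. The number of vertices at which at most $l$ of the functions are positive is at most $C_d\,q^{\lfloor d/2\rfloor}(l+1)^{\lceil d/2\rceil}$.*

## 2. A Shifted Active Set Smoothing Function for the Maximum Function

We begin with the dual description of $\mathcal S(t,L)$.

**Lemma 4.** *Let $\omega$ be the conjugate of $S\in\mathcal S(t,L)$. Then $\omega=+\infty$ outside $\Delta$, $\nabla S$ takes values in $\Delta$, and*

$$-Lt\le\omega(\lambda)\le-\tfrac t2(1-\|\lambda\|^2),\qquad\lambda\in\Delta.\tag{4}$$

*Proof.* Conjugating the bounds in (3) shows that $\omega$ has domain $\Delta$ and lies in $[-Lt,0]$ there. By Lemma 1, $\nabla S(z)\in\Delta$ and $\omega-\frac t2\|\cdot\|^2$ is convex. The latter function is at most $-t/2$ at the vertices of $\Delta$, hence on $\Delta$. □

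Define

$$P_t(z)=\max_{\lambda\in\Delta}\big\{\langle\lambda,z\rangle+\tfrac t2(1-\|\lambda\|^2)\big\}.\tag{5}$$

Then $P_t\in\mathcal S(t,1/2)$. Its gradient is the projection of $z/t$ onto $\Delta$, known as sparsemax [21].

**Lemma 5.** *Let $\beta$ solve $\sum_j(z_j-\beta)_+=t$. Then $\partial_jP_t(z)=(z_j-\beta)_+/t$, and*

$$j\in A_{P_t}(z)\iff\sum_i(z_i-z_j)_+<t.\tag{6}$$

*Moreover, $\min_\alpha F_t^c(x,\alpha)=P_t(f(x))+t/2$, and the active set of (2) at the minimizing $\alpha$ is $A_{P_t}(f(x))$.*

*Proof.* The vector $\lambda_j=(z_j-\beta)_+/t$ satisfies the optimality conditions of (5). Since $z_j>\beta$ exactly when $\sum_i(z_i-z_j)_+<t$, we get (6). For $z=f(x)$ and $\beta'=c\alpha-t$, function (2) equals $t+\beta'+\frac1{2t}\sum_j(z_j-\beta')_+^2$. This is minimal at $\beta'=\beta$, with value $t+\beta+\frac t2\|\lambda\|^2=P_t(z)+t/2$. □

The function of [1] is already the best one that treats all components alike.

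**Lemma 6.** *If $S\in\mathcal S(t,L)$ is invariant under permutations of the coordinates, then $A_{P_t}(z)\subseteq A_S(z)$ for every $z$.*

*Proof.* Let $\lambda=\nabla S(z)$. Exchanging $z_i$ and $z_j$ exchanges $\lambda_i$ and $\lambda_j$. Monotonicity and Lipschitz continuity of $\nabla S$ therefore give $\lambda_i-\lambda_j\le(z_i-z_j)_+/t$. If $\lambda_j=0$, summation yields $\sum_i(z_i-z_j)_+\ge t$, and (6) applies. □

**Remark 1.** Symmetry is costly on discretized problems. Suppose that $z_j=\phi(j/q)$, where $|\phi''|\le C$ and $\phi$ attains its maximum over $[0,1]$ at an interior point. The $k$ largest entries of $z$ differ by at most $Ck^2/(2q^2)$. By (6) and Lemma 6, every symmetric $S$ has at least $\min\{q,\lfloor(tq^2/C)^{1/3}\rfloor\}$ active components at $z$.

Breaking the symmetry deterministically does not help in the worst case. Given $S$, take a subgradient $z$ of $\omega$ at the barycenter of $\Delta$. For $q>n$, take vectors $a_j$ that span $R^n$ and sum to zero, and put $f_j(x)=\langle a_j,x\rangle+z_j$. Then Assumption 2 holds, $x=0$ minimizes $S(f(x))$, and all $q$ components are active there.

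**Lemma 7.** *Suppose that Assumptions 1 and 2 hold, the $f_j$ are convex, and $S\in\mathcal S(t,L)$. Put $D(\lambda)=\inf_x\langle\lambda,f(x)\rangle$. For every $b\in R^q$,*

$$V(b):=\min_xS(f(x)+b)=\max_{\lambda\in\Delta}\{\langle\lambda,b\rangle+D(\lambda)-\omega(\lambda)\}.\tag{7}$$

*The function $V$ is convex with a $1/t$-Lipschitz gradient, and $\nabla V(b)=\nabla S(f(x)+b)$ for every minimizer $x$.*

*Proof.* A minimizer $x$ exists by (3) and Assumption 2. The vector $\lambda=\nabla S(f(x)+b)$ satisfies $\sum_j\lambda_j\nabla f_j(x)=0$, so $D(\lambda)=\langle\lambda,f(x)\rangle$. For all $\mu\in\Delta$,

$$\langle\mu,b\rangle+D(\mu)-\omega(\mu)\le\langle\mu,f(x)+b\rangle-\omega(\mu)\le S(f(x)+b),$$

with equalities at $\mu=\lambda$. Since $\omega-D$ is proper, closed, and $t$-strongly convex, Lemma 1 completes the proof. □

We now construct the shifted function. For $q\ge3$ and $L>1/2$, put

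$$\theta=\frac{\ln(q\ln q)}{L-1/2},\qquad\kappa=\frac{\ln q}{\ln q-1}.\tag{8}$$

Let $\xi_1,\dots,\xi_q$ be independent exponential variables of rate $\theta$, each conditioned to be at most $L-1/2$, and define

$$S_\xi(z)=P_t(z+t\xi).\tag{9}$$

Every realization belongs to $\mathcal S(t,L)$. By Lemma 5, using (9) amounts to replacing $f_j$ by $f_j+t\xi_j$ in (2) and minimizing in $\alpha$. The latter step needs only function values.

Let $\mathbb E_0$ and $\mathbb P_0$ refer to the exponential variables without conditioning. The conditioning event has probability at least $1-qe^{-\theta(L-1/2)}=1/\kappa$. Hence

$$\mathbb E\,g(\xi)\le\kappa\,\mathbb E_0\,g(\xi)\qquad\text{for all measurable }g\ge0.\tag{10}$$

## 3. Upper Bounds for the Size of the Active Set

From now on, all proofs and auxiliary lemmas use the scaling $t=1$. In the next two lemmas, the hypotheses of Lemma 7 hold, $V$ is given by (7) with $S=P_1$, and $A(b)$ is the support of $\nabla V(b)$.

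**Lemma 8.** *For every $s\ge0$, $\ \mathbb E_0\det(\mathrm{Id}+s\nabla^2V(\xi))\le e^{s\theta}$.*

*Proof.* The map $T(b)=b+s\nabla V(b)$ is Lipschitz, and it is injective because $\nabla V$ is monotone. Since $\nabla V(b)\in\Delta$, it maps $R^q_+$ into itself and increases the sum of the coordinates by exactly $s$. The density $\rho$ of the unconditioned shifts therefore satisfies $\rho(T(b))=e^{-s\theta}\rho(b)$ on $R_+^q$. By Lemma 2,

$$e^{-s\theta}\int_{R^q_+}\rho(b)\det(\mathrm{Id}+s\nabla^2V(b))\,db\le\int\rho=1.\qquad\square$$

**Lemma 9.** *For almost every $b$, the matrix $\nabla^2V(b)$ has at least $\sharp A(b)-n-1$ eigenvalues equal to $1$.*

*Proof.* Fix $I\subseteq Q$ with $\sharp I=n+2$. Let $E=\{b\mid I\subseteq A(b)\}$, and consider the Lipschitz map $\Psi(b)=(b_j-\partial_jV(b))_{j\in I}$. For $b\in E$, Lemmas 5 and 7 give

$$\Psi(b)=(\beta-f_j(x))_{j\in I}\quad\text{for some }(x,\beta)\in R^{n+1}.$$

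Thus $\Psi(E)$ lies in a $C^1$ image of $R^{n+1}$, which is a null set in $R^{n+2}$.

Suppose that a minor of $\Psi'$ of order $n+2$ were nonzero on a subset of $E$ of positive measure. By Fubini's theorem, we could fix the coordinates outside the columns of this minor and keep a slice of positive measure. By Lemma 2, the image of that slice would not be null, a contradiction.

Hence, for almost every $b$, any $n+2$ rows of $\mathrm{Id}-\nabla^2V(b)$ with indices in $A(b)$ are dependent. This matrix therefore has rank at most $q-\sharp A(b)+n+1$. □

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and the $f_j$ are convex. Let $A^*$ be the active set of $S_\xi$ at a minimizer of $S_\xi(f(x))$. Then, for every integer $k\ge1$,*

$$\mathbb E\,\sharp A^*\le n+1+\kappa\theta,\qquad\mathbb P\{\sharp A^*\ge n+1+k\}\le\kappa\,(e\theta/k)^k.\tag{11}$$

*Proof.* Put $X=(\sharp A(\xi)-n-1)_+$. Since $\nabla^2V$ is positive semidefinite, Lemmas 8 and 9 give

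$$\mathbb E_0(1+s)^X\le e^{s\theta},\qquad s\ge0.$$

Using $1+sX\le(1+s)^X$ and letting $s\downarrow0$, we get $\mathbb E_0X\le\theta$. For $k\ge\theta$, Markov's inequality with $1+s=k/\theta$ gives $\mathbb P_0\{X\ge k\}\le(e\theta/k)^k$. For $k<\theta$ this bound is trivial. Now apply (10). □

For example, take $q=10^7$ and $L=3$, which corresponds to the error bound $3t$ in [1, Lemma 7]. Then $\mathbb E\,\sharp A^*<n+10$ for every such convex problem and every $t$.

The iterates of an algorithm depend on $\xi$, so we also need bounds that hold at all points simultaneously.

**Theorem 2.** *Let $k\ge1$ be an integer, and write $A_\xi(x)=A_{S_\xi}(f(x))$.*

*(i) If the $f_j$ are affine and Assumption 2 holds, then, with a constant $C$ depending only on $n$,*

$$\mathbb P\Big\{\max_{x\in R^n}\sharp A_\xi(x)\ge n+1+k\Big\}\le C\kappa\,q^{\lceil n/2\rceil}(2e\theta/k)^k.\tag{12}$$

*(ii) If each $f_j$, convex or not, is $G$-Lipschitz on a ball $U$ of radius $r$, then*

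$$\mathbb P\Big\{\max_{x\in U}\sharp A_\xi(x)\ge k+1\Big\}\le\kappa\,(1+4kGr/t)^n(2e\theta/k)^k.\tag{13}$$

*Proof.* By (10), we may work with $\mathbb P_0$. An exponential variable of rate $\theta$, conditioned to exceed any fixed number, has density at most $\theta$. If $Y_1,\dots,Y_l\ge0$ are independent with densities at most $\theta$, then the volume of a simplex gives

$$\mathbb P\{Y_1+\dots+Y_l\le u\}\le(\theta u)^l/l!.\tag{14}$$

(i) Consider the residuals $r_j(x,\beta)=f_j(x)+\xi_j-\beta$. Their gradients span $R^{n+1}$, since otherwise $F$ would be affine along a line, contrary to Assumption 2. Almost surely, no $n+2$ residuals have a common zero.

Suppose that $A=A_\xi(x)$ has at least $n+1+k$ elements. By Lemma 5, the polyhedron

$$\{r_j\ge0\text{ for }j\in A,\quad r_j\le0\text{ for }j\notin A\}$$

contains a point with $\sum_{j\in A}r_j=1$. The polyhedron contains no line, so this nonnegative sum attains its minimum at a vertex. At that vertex, at least $k$ residuals are positive, and the positive residuals sum to at most 1.

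A vertex defined by an index set $J$ depends only on $\xi_J$. Condition on $\xi_J$ and on the set of indices whose residuals are positive there. These residuals are then independent with densities at most $\theta$. If there are $l$ of them, they sum to at most 1 with probability at most $\theta^l/l!$. Summing over vertices and using Lemma 3, we bound the required probability by

$$C_{n+1}\,q^{\lceil n/2\rceil}\sum_{l\ge k}(l+1)^{n+1}\frac{\theta^l}{l!}\le C'q^{\lceil n/2\rceil}\sum_{l\ge k}\frac{(2\theta)^l}{l!}.$$

For $k\ge4\theta$, the last sum is at most $2(2e\theta/k)^k$. For $k<4\theta$, (12) is trivial.

(ii) We may assume $k<q$. Order the entries of $z$ decreasingly and put $\Gamma(z)=\sum_{i\le k}(z_{(i)}-z_{(k+1)})$. By (6), $\sharp A_\xi(x)\ge k+1$ if and only if $\Gamma(f(x)+\xi)<1$.

The function $x\mapsto\Gamma(f(x)+\xi)$ is $2kG$-Lipschitz, and $U$ has a $1/(2kG)$-net with at most $(1+4kGr)^n$ points. The event in (13) thus forces $\Gamma<2$ at a net point. At a fixed point, condition on the set of indices of the $k$ largest entries and on all other shifts. Then (14) gives $\mathbb P_0\{\Gamma<2\}\le(2\theta)^k/k!$. A union bound proves (13). □

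**Remark 2.** The shifts preserve the usual convergence argument under Assumptions 1 and 2. Draw $\xi$ once and let $t_i\downarrow0$. At stage $i$, start from the previous point and apply a descent method to $P_{t_i}(f(x)+t_i\xi)$ until its gradient has norm at most $\tau_i$, where $\tau_i\downarrow0$.

By (5), this function is nondecreasing in the smoothing parameter, so all iterates lie in the fixed bounded set $\{F\le F(x^0)+Lt_0\}$. By (6), every active index satisfies $f_j>F-(L+1/2)t_i$. Passing to limits in the weights shows that every accumulation point $x^*$ of the ends of the stages satisfies $0\in\operatorname{conv}\{\nabla f_j(x^*)\mid f_j(x^*)=F(x^*)\}$.

Apply (13) to a ball containing this level set. The largest number of component gradients needed at an iterate of stage $i$ then has expectation $O(\theta+n\ln(2+nGr/t_i))$.

## 4. Lower Bounds and Optimality of the Shifted Function

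In this section, $S$ is an arbitrary random smoothing. We first relate the size of the active set to the trace of a Hessian.

**Lemma 10.** *Let $W$ be convex with a nonnegative, $1$-Lipschitz gradient, and suppose that $\sum_{j\in I}\partial_jW$ is a positive constant. Then, almost everywhere,*

$$\sum_{j\in I}\partial_{jj}W\le\sharp\{j\in I\mid\partial_jW>0\}-1.$$

*Proof.* If $\partial_jW$ vanishes at a point, it is minimal there, so row $j$ of the Hessian vanishes. The remaining rows with indices in $I$ sum to zero. The right side therefore bounds the rank of the principal submatrix on $I$, whose eigenvalues lie in $[0,1]$. □

Let $g_N$ be the expected maximum of $N$ independent standard normal variables. Recall that $g_2=1/\sqrt\pi$ and $g_N^2\sim2\ln N$.

**Lemma 11.** *Let $L\ge1/2$, let $p$ be an integer with $1\le p\le(q-n)/2$, and put $N=\lfloor(q-n)/p\rfloor$. Then both $K_{\rm sol}(n,q,L)$ and $K_{\rm all}(n,q,L)$ are at least*

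$$n+1+\frac{g_N^2}{2L-1+1/p}.\tag{15}$$

*Proof.* For $0<\eta<1/n$ and $b=(b_{n+1},\dots,b_q)$, define

$$f_j(x)=x_j-\eta\sum_ix_i\quad(j\le n),\qquad f_j(x)=b_j-\eta\sum_ix_i\quad(j>n).$$

The origin is interior to the convex hull of the gradients, so Assumption 2 holds. Suppose that $\mathbb E\,\sharp A_S(f(x_S))\le n+1+w$ for all these problems. By Lemma 7, the optimal value of the smoothing problem is

$$W(b)=\max\Big\{\sum_{j>n}\lambda_jb_j-\omega(\lambda)\ \Big|\ \lambda\in\Delta,\ \lambda_1=\dots=\lambda_n=\eta\Big\}.$$

The first $n$ components are always active at the solution. Lemma 10 therefore gives $\operatorname{tr}\nabla^2W(b)\le\sharp A_S(f(x_S))-n-1$ for almost every $b$.

Let $\zeta$ be a standard normal vector independent of $S$. For $r>0$, Gaussian integration by parts and Fubini's theorem yield

$$\mathbb E[W(r\zeta)-W(0)]=\int_0^r s\,\mathbb E\operatorname{tr}\nabla^2W(s\zeta)\,ds\le\frac{wr^2}2.\tag{16}$$

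To bound the left side from below, choose $p$ disjoint blocks of $N$ indices greater than $n$. In each block, put weight $(1-n\eta)/p$ on the largest coordinate of $\zeta$. By (4),

$$W(0)\le L,\qquad\mathbb E\,W(r\zeta)\ge(1-n\eta)rg_N+\tfrac12(1-n\eta^2-1/p).$$

Letting $\eta\downarrow0$ in (16) gives $wr^2\ge2rg_N-(2L-1+1/p)$. The choice $r=(2L-1+1/p)/g_N$ proves the bound for $K_{\rm sol}$. Since the problems used are affine, it also holds for $K_{\rm all}$. □

**Theorem 3.** *Fix $L_0>1/2$. As $q\to\infty$, uniformly for $L\ge L_0$ and $1\le n\le q/2$,*

$$K_{\rm sol}(n,q,L)=n+1+(1+o(1))\frac{\ln q}{L-1/2},\tag{17}$$

*and $S_\xi$ attains this asymptotic value. At the endpoint $L=1/2$, for $q\ge n+2$,*

$$K_{\rm sol}(n,q,1/2)\ge n+1+\frac1\pi\Big\lfloor\frac{q-n}2\Big\rfloor.\tag{18}$$

*Proof.* The upper bound in (17) follows from (8) and (11). For the lower bound, take $p=\lceil\ln q\rceil$ in Lemma 11, so that $g_N^2\sim2\ln q$ and $1/p\to0$. For (18), take $p=\lfloor(q-n)/2\rfloor$. □

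Thus a smoothing that keeps the error bound $t/2$ of $P_t$ needs a number of active components proportional to $q$ in the worst case. Any fixed larger multiple of $t$ reduces this to $n+O(\ln q)$.

We turn to $K_{\rm all}$. Fix $n\ge1$ and $\gamma\in(0,1/4)$, and let $L=L(q)\to\infty$ with $\ln L=o(\ln q)$. Put

$$h=\Big\lceil\frac n2\Big\rceil,\quad N=\lceil q^\gamma\rceil,\quad k=\frac{(1-3\gamma)\ln q}{\ln L},\quad B=\frac{2L\ln N}{hk},\quad v^2=\frac{B^2}{2\ln N}.$$

Then

$$k\to\infty,\qquad L=o(B),\qquad\frac{LB}{hv^2}=k.\tag{19}$$

Let $\sigma$ be the normal distribution on $R^N$ with mean zero, covariance $v^2\mathrm{Id}$, and density $\varphi$. Write vectors of $(R^N)^h$ in blocks, $y=(y_1,\dots,y_h)$. Let $\Pi$ be the set of nonnegative vectors each of whose blocks sums to $1/h$.

The next lemma constructs a measure that is concentrated on points with large active sets and has controlled marginals. All terms $o(\cdot)$ are uniform in $\omega$.

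**Lemma 12.** *Let $\omega:\Pi\to[-L,0]$ be closed and $1$-strongly convex, and let $\lambda(z)$ maximize $\langle\lambda,z\rangle-\omega(\lambda)$ over $\Pi$. For large $q$, there is a Borel function $\nu\ge0$ on $(R^N)^h$ such that:*

*(i) $1-o(1)\le\int\nu\,d\sigma^h\le1$.*

*(ii) $\nu(z)=0$ unless $\lambda(z)$ has at least $(1-\gamma)hk$ positive entries.*

*(iii) For $J\subseteq\{1,\dots,h\}$, the function $\nu_J$ obtained by integrating the blocks outside $J$ against $\sigma$ is at most $q^{(1-2\gamma)\sharp J}$ almost everywhere.*

*Proof.* Let $\mu(y)$ maximize $\langle\mu,y\rangle-\omega(\mu)-\frac{L-1}2\|\mu\|^2$ over $\Pi$. Comparing optimality conditions gives

$$\mu(y)=\lambda(Z(y)),\qquad Z(y)=y-(L-1)\mu(y).\tag{20}$$

By Lemma 1, $L\mu$ is the $1$-Lipschitz gradient of a convex function. Let $H(y)$ be its derivative, and let $\tau_i(y)$ be the trace of the $i$th diagonal block of $H(y)$. By Lemma 10, the block $\mu_i(y)$ has at least $\tau_i(y)$ positive entries almost everywhere.

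Under $\sigma$, the ratio $m(y_i)/B$ tends to 1 in probability. Hence there is a set $\Omega$ with $\sigma^h(\Omega)=1-o(1)$ on which $m(y_i)=(1+o(1))B$ uniformly for all $i$. Compare $\mu(y)$ with the vertex of $\Pi$ that selects a largest entry in each block. This gives

$$\sum_i\langle\mu_i,y_i\rangle\ge\frac1h\sum_im(y_i)-2L.$$

Since also $\langle\mu_i,y_i\rangle\le m(y_i)/h$ for each $i$, we have $\langle\mu_i,y_i\rangle=(1+o(1))B/h$ on $\Omega$. By (19), uniformly for $y\in\Omega$ and $|s|<1$,

$$\ln\frac{\varphi(y_i+sL\mu_i)}{\varphi(y_i)}=-\frac{sL\langle\mu_i,y_i\rangle+s^2L^2\|\mu_i\|^2/2}{v^2}=-sk+o(k).\tag{21}$$

Fix a nonempty $J$, and put $T(y)=(y_i+sL\mu_i(y))_{i\in J}$. When the blocks outside $J$ are fixed, $T$ is the identity plus a contraction, so it is injective. Since $1+su\ge(1+s)^u$ for $u\in[0,1]$, its Jacobian determinant is at least $\prod_{i\in J}(1+s)^{\tau_i}$. Apply Lemma 2 and (21), and then integrate over the other blocks. For every Borel set $E\subseteq(R^N)^J$, we obtain

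$$\int_{\Omega\cap T^{-1}(E)}\ \prod_{i\in J}\Big[(1+s)^{\tau_i}e^{-sk+o(k)}\Big]\,d\sigma^h\le\sigma^J(E).\tag{22}$$

First take $J=\{i\}$, $E=R^N$, and $s=\pm\gamma$. By Markov's inequality, the parts of $\Omega$ where $\tau_i>(1+\gamma)k$ and where $\tau_i<(1-\gamma)k$ have, for the respective signs of $s$, measure at most

$$\exp\big(-k[(1+s)\ln(1+s)-s]+o(k)\big)=o(1).$$

Therefore $\Omega'=\{y\in\Omega\mid|\tau_i(y)-k|\le\gamma k\text{ for all }i\}$ has measure $1-o(1)$.

Next take $s=-1+1/L$. Then $T=Z_J$, and $e^{-sk+o(k)}\ge1$ for large $q$. By (22),

$$\sigma^h\{y\in\Omega'\mid Z_J(y)\in E\}\le L^{(1+\gamma)k\sharp J}\sigma^J(E)\le q^{(1-2\gamma)\sharp J}\sigma^J(E).\tag{23}$$

Restrict $\sigma^h$ to $\Omega'$ and take its image under $Z$. By (23), this measure has a density $\nu$ with respect to $\sigma^h$, and $\nu$ satisfies (i) and (iii). By (20) and the lower bounds on the $\tau_i$, the density can be chosen to satisfy (ii). □

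**Theorem 4.** *Fix $n\ge1$. If $q\to\infty$, $L\to\infty$, and $\ln L=o(\ln q)$, then*

$$K_{\rm all}(n,q,L)=(1+o(1))\Big\lceil\frac n2\Big\rceil\frac{\ln q}{\ln L},\tag{24}$$

*and $S_\xi$ attains this asymptotic value. For fixed $L>1/2$, $K_{\rm all}(n,q,L)=\Theta(\ln q)$.*

*Proof.* For the upper bound, put $k_0=\lceil(1+\gamma)h\ln q/\ln L\rceil$. Then $2e\theta/k_0=L^{-1+o(1)}$. Summing (12) over the integers from $k_0$ on gives

$$\mathbb E\max_x\sharp A_\xi(x)\le n+k_0+q^{-\gamma h+o(1)}.$$

Since $k_0\to\infty$ and $\gamma$ is arbitrary, this proves the upper bound in (24). For fixed $L$, the same summation from a large multiple of $\ln q$ gives $O(\ln q)$, and Lemma 11 gives the matching order.

For the lower bound in (24), put $M=\lfloor(q-2n)/(hN)\rfloor$. Choose $hM$ disjoint groups of $N$ indices in $Q$, labelled $(i,l)$ with $i\le h$ and $l\le M$. Give each group a vector $\zeta_{i,l}$ with distribution $\sigma$, independently of the others and of $S$.

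*Step 1: a choice of groups with many positive weights.* Fix a realization of $S$, with conjugate $\omega$. Each $a\in\{1,\dots,M\}^h$ selects the groups $(i,a_i)$, the vector $\zeta_a=(\zeta_{i,a_i})_{i\le h}$, and the face $\Delta_a$ of $\Delta$ supported on these groups. This face contains a copy of $\Pi$. Apply Lemma 12 to the restriction of $\omega$ to that copy, obtaining $\lambda^a$ and $\nu^a$. Put

$$X=M^{-h}\sum_a\nu^a(\zeta_a).$$

Then $\mathbb E_\zeta X\ge1-o(1)$. If $a$ and $a'$ agree exactly at the positions in $J$, independence gives

$$\mathbb E_\zeta\big[\nu^a(\zeta_a)\nu^{a'}(\zeta_{a'})\big]=\int\nu_J^a\,\nu_J^{a'}\,d\sigma^J\le q^{(1-2\gamma)\sharp J}.$$

The proportion of such pairs is at most $M^{-\sharp J}$. Since $M\sim q^{1-\gamma}/h$,

$$\mathbb E_\zeta X^2\le(1+q^{1-2\gamma}/M)^h=1+o(1).$$

By the Cauchy–Schwarz inequality, $X>0$ with probability $1-o(1)$, uniformly in $S$. On this event, there is an $a$ for which $\bar\lambda=\lambda^a(\zeta_a)$ has at least $(1-\gamma)hk$ positive entries.

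*Step 2: an affine problem that exposes every choice.* Take distinct real numbers $u_{i,l}$ and a positive integer $\Lambda$. For an index $j$ in group $(i,l)$, let $\zeta(j)$ be the corresponding entry of $\zeta_{i,l}$, and define

$$f_j(x)=\sum_{r=1}^{2h-1}x_ru_{i,l}^r-\Lambda u_{i,l}^{2h}+\zeta(j).\tag{25}$$

This is possible because $2h-1\le n$. Let the remaining components have the forms $\pm x_r-\Lambda^2$, $1\le r\le n$, with each of the $2n$ forms present. Then Assumption 2 holds. The problem depends on $\zeta$ and $\Lambda$, but not on $S$.

Let $a$ and $\bar\lambda$ be as in Step 1. The constraints that define $\Pi$ within $\Delta_a$ are affine and hold at the barycenter of $\Delta_a$. Hence Lagrange multipliers $\beta_1,\dots,\beta_h$ exist [22, Theorem 28.2]. That is, $\bar\lambda$ is the unique maximizer of $\langle\lambda,\bar z\rangle-\omega(\lambda)$ over $\Delta_a$, where $\bar z$ is obtained by adding $\beta_i$ to all entries of the $i$th block of $\zeta_a$.

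Let $\psi$ be the polynomial of degree less than $h$ with $\psi(u_{i,a_i})=\beta_i$. Define $x_0,\dots,x_{2h-1}$ by

$$\psi(u)-\Lambda\prod_{i=1}^h(u-u_{i,a_i})^2=\sum_{r=0}^{2h-1}x_ru^r-\Lambda u^{2h},$$

and put $x_n=0$ if $n$ is even. All these coefficients are $O(\Lambda)$. Put $z^\Lambda_j=f_j(x_1,\dots,x_n)+x_0$. Then $z^\Lambda$ equals $\bar z$ on the selected groups, and its other entries tend to $-\infty$ as $\Lambda\to\infty$.

Adding a common constant to all coordinates does not change $\nabla S$. Thus $\lambda^\Lambda=\nabla S(f(x))$ satisfies

$$\langle\lambda^\Lambda,z^\Lambda\rangle-\omega(\lambda^\Lambda)\ge\langle\bar\lambda,\bar z\rangle-\omega(\bar\lambda).$$

Since $\omega$ is bounded on $\Delta$, the weight of $\lambda^\Lambda$ outside the selected groups tends to zero. The corresponding terms on the left are nonpositive for large $\Lambda$ and may be dropped. Lower semicontinuity of $\omega$ then shows that every accumulation point of $\lambda^\Lambda$ is a maximizer over $\Delta_a$. Hence $\lambda^\Lambda\to\bar\lambda$, and

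$$\liminf_{\Lambda\to\infty}\ \max_x\sharp A_S(f(x))\ge(1-\gamma)hk.\tag{26}$$

*Step 3: a deterministic problem.* For every realization of $S$, (26) holds with probability $1-o(1)$ in $\zeta$, uniformly in $S$. By Fatou's lemma and Fubini's theorem, there are fixed $\Lambda$ and $\zeta$ for which

$$\mathbb E_S\max_x\sharp A_S(f(x))\ge(1-o(1))(1-\gamma)(1-3\gamma)\,h\,\frac{\ln q}{\ln L}.$$

The term $o(1)$ does not depend on the distribution of $S$, and $\gamma$ is arbitrary. This proves (24). □

## 5. Conclusion

Within the class (3), the function of Zhou and Yang, minimized in $\alpha$, has the smallest active set among symmetric smoothings. This set can still grow polynomially in $q$. Exponential shifts make its expected size logarithmic in $q$. In the ranges of Theorems 3 and 4, no random smoothing in this class that is independent of the problem has a better leading constant.

All $q$ function values are still evaluated, and we have not studied the effect of the shifts on iteration counts or running times. For fixed $L$, the order of $K_{\rm all}$ is determined, but its leading constant remains open.

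## References

[1] Z. Zhou and Q. Yang, "An active set smoothing method for solving unconstrained minimax problems," *Mathematical Problems in Engineering*, vol. 2020, Article ID 9108150, 2020.

[2] X. S. Li, "An aggregate function method for nonlinear programming," *Science in China Series A*, vol. 34, pp. 1467–1473, 1991.

[3] F. Ye, H. Liu, S. Zhou, and S. Liu, "A smoothing trust-region Newton-CG method for minimax problem," *Applied Mathematics and Computation*, vol. 199, pp. 581–589, 2008.

[4] E. Polak, R. S. Womersley, and H. X. Yin, "An algorithm based on active sets and smoothing for discretized semi-infinite minimax problems," *Journal of Optimization Theory and Applications*, vol. 138, pp. 311–328, 2008.

[5] Y. Xiao and B. Yu, "A truncated aggregate smoothing Newton method for minimax problems," *Applied Mathematics and Computation*, vol. 216, pp. 1868–1879, 2010.

[6] L. Dong and B. Yu, "A spline smoothing Newton method for finite minimax problems," *Journal of Engineering Mathematics*, vol. 93, pp. 145–158, 2014.

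[7] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis, "Optimal approximation-smoothness tradeoffs for soft-max functions," arXiv:2010.11450, 2020.

[8] T. Samakhoana and B. Grimmer, "An elementary proof of the near optimality of LogSumExp smoothing," arXiv:2512.10825, 2025.

[9] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions," arXiv:2311.10886, 2023.

[10] E. Gladin, A. Popova, and G. Babinskii, "Sampled-max subgradient method for convex finite-max optimization," arXiv:2609.32872, 2026.

[11] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proceedings of SPAA*, 2013.

[12] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, "Improved parallel algorithms for spanners and hopsets," in *Proceedings of SPAA*, 2015.

[13] J. A. Kelner and D. A. Spielman, "A randomized polynomial-time simplex algorithm for linear programming," in *Proceedings of STOC*, 2006.

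[14] A. Farinhas, W. Aziz, V. Niculae, and A. F. T. Martins, "Sparse communication via mixed distributions," arXiv:2108.02658, 2021.

[15] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proceedings of COLT*, 2014.

[16] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Annals of Statistics*, vol. 28, pp. 1083–1104, 2000.

[17] D. Gale, "Neighborly and cyclic polytopes," *Proceedings of Symposia in Pure Mathematics*, vol. 7, pp. 225–232, 1963.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[20] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete & Computational Geometry*, vol. 4, pp. 387–421, 1989.

[21] A. F. T. Martins and R. F. Astudillo, "From softmax to sparsemax: a sparse model of attention and multi-label classification," arXiv:1602.02068, 2016.

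[22] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
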